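# Maximum State-wise Cost under Noisy Cost Readings

Claude

*Autonomous unpublished manuscript*

## Abstract

State-wise Constrained Policy Optimization enforces safety by bounding the expected maximum cost of an episode, which it tracks with a running maximum. This presumes that costs are observed exactly. We determine how many episodes the same constraint requires when costs are read through a noisy sensor and nothing is assumed about the cost function. Cumulative and per-step constraints remain easy to evaluate, but the maximum does not. For indicator costs, we give a single-letter formula for the logarithm of the episode complexity, tight up to universal constants for every sensor. For costs in $[0,1]$, Gaussian noise, horizon $H$ and accuracy $\epsilon$, we prove that the episode complexity $n^*$ satisfies

$$\log\log n^*=\tfrac12\log H-\Big(\tfrac12\operatorname{artanh}\sqrt{2\epsilon}+o(1)\Big)\frac{\log H}{\log\log H}.$$

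Thus $n^*=\exp(H^{1/2-o(1)})$, well above the $\exp(\Theta(H^{1/3}))$ barrier known from population recovery. The lower bounds also apply to finding a nearly feasible policy, even with known dynamics.

## 1 Introduction

Safe reinforcement learning (RL) usually limits the expected cumulative cost of a policy (Achiam et al., 2017). Such a limit suits resources such as fuel. It is less suitable for collisions, where one bad step can end the task.

Zhao et al. (2024) address this with the Maximum Markov decision process (MMDP). A tag records the largest cost seen so far, and its increments sum to the maximum cost of the episode. Their algorithm, State-wise Constrained Policy Optimization (SCPO), constrains the expectation of this sum. One constraint then implies all $H$ per-step constraints, and no model of the cost function is needed.

In simulation, costs are exact. On a robot, contact and penetration depth are measured with error. Zero-mean errors average out of a sum but not out of a maximum. With Gaussian noise of variance $\sigma^2$, the tag of a perfectly safe episode reaches about $\sigma\sqrt{2\log H}$. We ask whether any procedure can remove this bias, and how many episodes it needs.

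The answer comes from comparing two quantities. A polynomial needs degree about $\sqrt N$ to separate "no violation" from "between $1$ and $N$ violations". Estimating a polynomial of that degree takes exponentially many episodes once the degree exceeds the information that $N$ violations leave in the readings. This comparison gives three results:

- **Indicator costs.** One formula, computed from a single reading, determines the exponent of the episode complexity for every sensor.
- **Real-valued costs.** Under Gaussian noise, moderate costs can conceal high ones, and the power of $H$ in the exponent rises from $1/3$ to $1/2$. We also find the next term exactly.
- **Polynomial budgets.** For indicator costs, a multiplicative tag handles cost limits of order $H^{-1/2}$. No method with polynomially many episodes improves this by more than logarithmic factors.

## 2 Related Work

### 2.1 State-wise Safety

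Besides SCPO, maximum criteria appear in max-reward RL (Veviurko et al., 2024) and in peak-cost constrained RL with uncertain dynamics (Mukhopadhyay et al., 2026). These works concern how to optimize a maximum. Ren & Xie (2026) observe that per-step rewards cannot in general be identified from their maximum. We study the opposite direction: every step is observed with noise, and the maximum is wanted.

### 2.2 Estimation under Noise

**Population Recovery.** For indicator costs, our task is to estimate the probability of the all-zero string from noisy strings. This is the core of population recovery (Dvir et al., 2012), which is the closest earlier work.

Polyanskiy et al. (2017) and De et al. (2017) used complex analysis to obtain the complexity $\exp(\Theta(H^{1/3}\log^{2/3}(1/\epsilon)))$ for bit flips at a fixed rate. They also treated erasures. Flammia & O'Donnell (2021) handled the Z-channel, and O'Donnell & Sharma (2025) extended the upper bound to a Z-channel composed with bit flips.

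These analyses are specific to their channels. To our knowledge, neither a formula for all sensors nor the real-valued problem has been treated before.

**Polynomial Methods.** Our tools have established sources. Moment matching and unbiased Hermite estimators follow Lepski et al. (1999) and Cai & Low (2011). Chebyshev priors and the divergence bound for Gaussian mixtures follow Wu & Yang (2019; 2020). The polynomial in Lemma 5 adapts the small-error approximation of OR by Buhrman et al. (1999), in the Chebyshev form of Sherstov (2018).

We add a variance bound valid for every sensor, a lower bound that matches moments at two nested levels, and a two-stage estimator that meets this lower bound.

## 3 Problem Formulation

### 3.1 Preliminaries

Consider a finite Markov decision process (MDP) with $H$ steps and a cost function $C$ with values in $\mathcal C\subseteq[0,1]$. Write $c_t=C(s_{t-1},a_{t-1},s_t)$ and $\mathbf c=(c_1,\dots,c_H)$. The MMDP constraint on a policy $\pi$ is

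$$\mathcal J_D(\pi)\doteq\mathbb E_\pi\Big[\max_{1\le t\le H}c_t\Big]\le w.$$

We consider *indicator costs*, $\mathcal C=\{0,1\}$, and *real-valued costs*, $\mathcal C=[0,1]$. They correspond to the Pillar and Hazard constraints of Zhao et al. (2024).

### 3.2 Noisy Maximum Markov Decision Process

A *sensor* is a known family of distributions $(W_c)_{c\in\mathcal C}$ on a measurable space. Given the trajectory, the readings $Y_t\sim W_{c_t}$ are independent. In particular, the evaluated policy does not react to the sensor noise of the current episode.

An estimator knows the policy and everything about the MDP except $C$. It observes the states, actions and readings of $n$ independent episodes. The *episode complexity* $n^*=n^*(H,\epsilon)$ is the least $n$ for which some estimator is within $\epsilon$ of $\mathcal J_D(\pi)$ with probability at least $3/4$, for every finite MDP, cost function and policy.

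For comparison, fix a Gaussian sensor. Plain averages estimate the cumulative cost from $O(H^2/\epsilon^2)$ episodes. They estimate all per-step costs $\mathbb E_\pi[c_t]$ simultaneously from $O(\log H/\epsilon^2)$ episodes.

## 4 Episode Complexity of the Maximum State-wise Cost

**Theoretical Guarantees for Indicator Costs.** For distributions with densities $q,q'$, let

$$\Delta(Q,Q')=\frac12\int\frac{(q-q')^2}{q+q'}.$$

For real $0<N\le H$, we measure the information left by $N$ randomly placed violations by

$$I(N)\doteq H\,\Delta\Big(W_0,\ \big(1-\tfrac NH\big)W_0+\tfrac NH W_1\Big).$$

**Theorem 1 (Single-letter Formula).** *Let $\mathcal C=\{0,1\}$, $W_0\ne W_1$ and $e^{-H}\le\epsilon\le1/10$. Put $\ell=\log(1/\epsilon)$ and*

$$\Lambda\doteq\max_{\ell\le N\le H}\ \sqrt{N\ell}\,\log\frac{e\sqrt{N\ell}}{I(N)}.$$

*Then $\frac16e^{\Lambda/K}\le n^*\le e^{K\Lambda}$ for a universal constant $K$.*

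Appendix B contains the proof. The constant $K$ does not depend on the sensor, so the sensor may vary with $H$.

**Theoretical Guarantees for Real-valued Costs.** When costs take many values, the safe steps can be adjusted to cancel the low moments of the unsafe ones. Gaussian noise leaves little information about higher moments. As a result, $H^{1-o(1)}$ violations can be concealed, compared with about $H^{2/3}$ for indicator costs.

**Theorem 2 (Gaussian Readings).** *Let $\mathcal C=[0,1]$ and $W_c=\mathcal N(c,\sigma^2)$. Fix $\sigma>0$ and $0<\epsilon<1/2$. As $H\to\infty$,*

$$\log\log n^*=\tfrac12\log H-\Big(\tfrac12\operatorname{artanh}\sqrt{2\epsilon}+o(1)\Big)\frac{\log H}{\log\log H}.$$

Appendix C contains the proof. Neither displayed coefficient depends on $\sigma$.

Next, we show that policy search cannot avoid these barriers.

**Proposition 1 (Policy Search).** *Consider a learner that knows the dynamics and the limit $w$, and chooses its policies adaptively for $n$ episodes. Suppose that, whenever some policy has $\mathcal J_D\le w$, it returns a policy with $\mathcal J_D\le w+\epsilon$ with probability at least $3/4$. Then $n$ obeys the lower bounds of Theorems 1 and 2.*

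All our lower bounds pass through Lemma 3, whose part (ii) gives this proposition.

## 5 Practical Implementation

This section shows what remains possible with polynomially many episodes and indicator costs. Call a sensor *regular* if $0<\chi^2(W_1\|W_0)<\infty$. Gaussian and Laplace sensors are regular.

**A multiplicative tag.** Choose a bounded $f$ with $\mathbb E_{W_c}f=c$ for $c\in\{0,1\}$. An affine function of the indicator of any event that distinguishes $W_0$ from $W_1$ will do. Replace the running maximum by

$$Z_0=1,\qquad Z_t=Z_{t-1}\big(1-f(Y_t)/\sqrt H\big).$$

The increments $Z_{t-1}-Z_t$ sum to $1-Z_H$, so the additive form of the MMDP is preserved. Let $\mathcal J_Z=\mathbb E[1-Z_H]$.

**Proposition 2 (Polynomial Budgets).** *Fix a regular sensor. There is a constant $K_W$ such that:*

1. *$\mathcal J_Z\le\mathcal J_D\le\sqrt H\,\mathcal J_Z$ and $\mathbb E Z_H^2\le K_W$. Hence $O(H)$ episodes distinguish $\mathcal J_D\le1/(4\sqrt H)$ from $\mathcal J_D\ge1/2$ with probability $3/4$.*
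2. *If $w<1/2$, and $n\ge2$ episodes distinguish $\mathcal J_D\le w$ from $\mathcal J_D\ge1/2$ with probability $3/4$, then $w\le K_W(\log n)^{3/2}/\sqrt H$.*

Appendix D contains the proof. The undiscounted cumulative cost determines $\mathcal J_D$ only within a factor $H$, so the tag gains a factor $\sqrt H$.

## 6 Case Studies

We answer three questions analytically, with proofs in Appendix E.

**Q1** How does Theorem 1 compare with population recovery?

**Q2** How accurate must a sensor be for the running maximum to work?

**Q3** Does the exponent $1/2$ come from real-valued costs alone?

### 6.1 Comparison with Known Bounds

**Corollary 1.** *Assume the setting of Theorem 1. Every fixed regular sensor has $\Lambda\asymp H^{1/3}\ell^{2/3}$. For bit flips with probability $(1-\nu)/2$, where $0<\nu\le1/2$,*

$$\Lambda\asymp\begin{cases}(H\ell^2/\nu^2)^{1/3},&\nu^4\ge\ell/H,\\[2pt]\sqrt{H\ell}\,\log\big(e\sqrt{\ell/H}/\nu^2\big),&\nu^4<\ell/H.\end{cases}$$

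The first case recovers the known rate. Its boundary is, up to a constant, where the lower-bound proof of De et al. (2017, Theorem 5.3) stops. The second case shows that the rate changes there. This answers **Q1**.

### 6.2 Accurate Sensors

We use the noise scaling of sparse signal detection (Donoho & Jin, 2004).

**Corollary 2.** *Fix $\epsilon\le1/10$ and $r>0$. Consider indicator costs with Gaussian noise of variance $1/(2r\log H)$. If $r<1$, then $\log n^*=H^{\alpha(r)+o(1)}$, where*

$$\alpha(r)=\begin{cases}(1-2r)/3,&0<r\le1/5,\\[2pt]\big(1-\sqrt{2r-r^2}\big)/2,&1/5\le r<1.\end{cases}$$

*If $r>1$ and $H$ is large, the running maximum of thresholded readings needs only $O(\epsilon^{-2})$ episodes.*

Thus the thresholded MMDP tag works for $r>1$, while no polynomial-sample method works for $r<1$. This answers **Q2**.

### 6.3 Laplace Noise

**Proposition 3.** *For real-valued costs, Laplace noise of fixed scale and fixed $\epsilon\le1/10$, we have $\log n^*=\Theta(H^{1/3})$.*

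So both the range of the costs and the shape of the noise matter in Theorem 2. This answers **Q3**.

## 7 Conclusion and Future Work

Replacing $H$ per-step constraints by one maximum simplifies optimization. Under noisy readings, however, it can raise the number of episodes from logarithmic to stretched exponential in $H$. We determined the exponent for indicator costs under every sensor, and for real-valued costs under Gaussian and Laplace noise.

**Limitation and future work.** The lower bounds use a positive cost limit and enough states that none is revisited after the start. They do not exclude efficient methods for small state spaces or structured cost functions. At $w=0$, the maximum and cumulative constraints coincide. The upper bounds do not cover policies that react to the current episode's sensor noise, and we leave that case open.

## A Preliminaries

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $0<a<1$ and $y=k\operatorname{artanh}\sqrt a$, define $\omega_k(a)=1/\cosh^2y$. We use the elementary facts

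$$T_k\Big(\frac{1+a}{1-a}\Big)=\cosh2y,\qquad e^{-2y}\le\omega_k(a)\le4e^{-2y},\qquad1-\omega_k(a)\le y^2.\tag{1}$$

Also $y\ge k\sqrt a$, and $y\le2k\sqrt a$ when $a\le1/4$. For a law $G$ on $\mathcal C^H$, write $J(G)=\mathbb E_G\max_tc_t$.

### A.1 Tools for Lower Bounds

**Lemma 1.** *For an integer $k\ge0$ and $0<a<1$, there are probability measures $\xi_0,\xi_1$ with the same first $k$ moments such that $\xi_0(\{0\})=\omega_k(a)$ and all other mass of both measures lies in $[a,1]$.*

*Proof.* For $k=0$, take point masses at $0$ and $1$.

Otherwise let $q(z)=T_k\big(\frac{1+a-2z}{1-a}\big)$, and choose $a=z_0<\dots<z_k=1$ with $q(z_i)=(-1)^i$. Lagrange interpolation gives $p(0)=\sum_i\lambda_ip(z_i)$ whenever $\deg p\le k$. Here $\lambda_i=\prod_{j\ne i}z_j/(z_j-z_i)$ has sign $(-1)^i$.

Taking $p=1$ and $p=q$ gives $\sum\lambda_i=1$ and $\sum|\lambda_i|=\cosh2y$. Hence the measures

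$$\delta_0+\sum_{i\text{ odd}}|\lambda_i|\delta_{z_i}\qquad\text{and}\qquad\sum_{i\text{ even}}\lambda_i\delta_{z_i}$$

have the same first $k$ moments and the same mass $\cosh^2y$. Normalize them. ∎

**Lemma 2.** *Let $\nu_0,\nu_1$ be laws of one cost, and let $Q_0,Q_1$ be the resulting laws of one reading. Let $\xi_0,\xi_1$ be probability measures on $[0,1]$ with the same first $k$ moments, and set*

$$G_b=\int\big((1-\theta)\nu_0+\theta\nu_1\big)^{\otimes H}\,d\xi_b(\theta).\tag{2}$$

*The total variation distance $\kappa$ between the laws of $(Y_1,\dots,Y_H)$ under $G_0$ and $G_1$ satisfies*

$$\kappa\le\Big(\frac{eH\Delta(Q_0,Q_1)}{k+1}\Big)^{(k+1)/2}.$$

*Proof.* Let $\bar Q=(Q_0+Q_1)/2$ and $h=(q_1-q_0)/(q_1+q_0)$. Under $\bar Q$, the function $h$ has mean zero and variance $\Delta=\Delta(Q_0,Q_1)$. Given $\theta$, the readings have density $\prod_t(1+(2\theta-1)h(Y_t))$ with respect to $\bar Q^{\otimes H}$.

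Expand this product. The monomials $\prod_{t\in S}h(Y_t)$ are orthogonal. Their coefficients under the two priors agree for $|S|\le k$ and differ by at most $2$ otherwise. With $m=k+1$, Cauchy–Schwarz gives

$$\kappa^2\le\sum_{i\ge m}\binom Hi\Delta^i\le\sum_{i\ge m}\frac{(H\Delta)^i}{i!}.$$

If $H\Delta\le m$, this is at most $(H\Delta/m)^m\sum_im^i/i!=(eH\Delta/m)^m$. Otherwise the claim is trivial. ∎

**Lemma 3.** *Let $G_0,G_1$ be laws on $\mathcal C^H$ whose reading laws are at total variation distance $\kappa$. Each of the following tasks requires $n\kappa\ge1/2$:*

- *(i) estimation to accuracy $\epsilon$, if $J(G_1)-J(G_0)>2\epsilon$;*
- *(ii) the policy search of Proposition 1, under the same condition;*
- *(iii) distinguishing $\mathcal J_D\le w$ from $\mathcal J_D\ge w'$, if $J(G_0)<w<w'<J(G_1)$.*

*Proof.* The initial state has two actions. Each leads to a uniformly random path in its own pool of $B$ deterministic paths of length $H$. Under hypothesis $b\in\{0,1\}$, draw the cost vectors in pool $b$ independently from $G_0$, and those in the other pool independently from $G_1$. This fixes a deterministic cost function.

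Let $B\to\infty$ with $n$ fixed. With probability $1-o(1)$, no path is visited twice, and each action has $\mathcal J_D$ within $o(1)$ of its value of $J$. On a fresh path, the readings under the two hypotheses can be coupled to agree with probability $1-\kappa$. The two transcripts are therefore at distance at most $n\kappa+o(1)$, even for an adaptive learner.

In (i) and (iii), applying the procedure to action $0$ identifies $b$ with probability at least $3/4-o(1)$.

In (ii), choose $w$ strictly between $J(G_0)$ and $\frac12(J(G_0)+J(G_1))-\epsilon$. With probability $1-o(1)$, action $b$ is feasible, and every policy with $\mathcal J_D\le w+\epsilon$ chooses it with probability above $1/2$. So the output again identifies $b$.

In every case, $n\kappa+o(1)\ge1/2$. ∎

### A.2 Tools for Upper Bounds

**Lemma 4.** *If $\deg p\le d$ and $|p|\le1$ on $[0,1]$, then the absolute values of the coefficients of $p$ sum to at most $7^d$.*

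*Proof.* Write $p(z)=\sum_{i\le d}\beta_iT_i(1-2z)$, so that $|\beta_0|\le1$ and $|\beta_i|\le2$. The roots of $T_i(1-2z)$ are positive, so its absolute coefficient sum is $T_i(3)$. For $i\ge1$, we have $2T_i(3)=(3+\sqrt8)^i+(3-\sqrt8)^i\le6^i$. Finally, $\sum_{i\le d}6^i\le7^d$. ∎

**Lemma 5.** *Let $N\ge\ell\ge1$ and $0<\rho\le1$. There is a function $F(j)=\sum_{i=0}^dA_i(1-\eta_i)^j$ with*

$$d\le9\sqrt{N\ell},\qquad0\le\eta_i\le\min(1,d\rho/N),\qquad\sum_i|A_i|\le(14/\rho)^d,$$

*such that $F(0)=1$ and $|F(j)|\le e^{-\ell}/2$ for integers $1\le j\le N$. If $\rho=1$, the last bound holds for all integers $j\ge1$. For every $\rho$ and $j\ge1$, also $|F(j)|\le(7j)^d$.*

*Proof.* Put $z_j=(1-e^{-\rho j/N})/\rho$. Whenever $j\le N$ or $\rho=1$,

$$\frac{\min(j,N)}{2N}\le z_j\le1.$$

For each integer $1\le j\le\ell$, set $m_j=\lceil z_j^{-1/2}\rceil\le2\sqrt{2N/j}$ and

$$p_j(z)=T_{m_j}\Big(1-\frac{2z}{z_j}\sin^2\frac{\pi}{4m_j}\Big).$$

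Since $\sin^2(\pi/4m_j)\le z_j$, we have $|p_j|\le1$ on $[0,1]$. Moreover, $p_j(0)=1$ and $p_j(z_j)=0$. These degrees sum to at most $6\sqrt{N\ell}$.

Next, take $a=\ell/(2N)$ and $m=\lceil2\sqrt{N\ell}\rceil$, and let

$$p_0(z)=T_m\Big(\frac{1+a-2z}{1-a}\Big)\Big/T_m\Big(\frac{1+a}{1-a}\Big).$$

Then $p_0(0)=1$ and $|p_0|\le1$ on $[0,1]$. On $[a,1]$, which contains the relevant $z_j$ with $j>\ell$, we have $|p_0|\le2e^{-2m\sqrt a}\le e^{-\ell}/2$.

Let $p$ be the product of all these polynomials, and set $F(j)=p(z_j)$. Expanding in powers of $e^{-\rho j/N}$ gives the stated form, with $\eta_i=1-e^{-i\rho/N}$. Lemma 4 gives the bound on $\sum|A_i|$. Together with $z_j\le j$, it also gives the growth bound. ∎

**Lemma 6.** *Let $M=\max_tc_t$ and $0<g<1$. Suppose that statistics $X_u$, for $u\in[0,1-g]$, satisfy $\mathbb E[X_u^2\mid\mathbf c]\le\Gamma$ and*

$$\mathbf 1\{M\le u\}-\delta\ \le\ \mathbb E[X_u\mid\mathbf c]\ \le\ \mathbf 1\{M<u+g\}+\delta$$

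*for every $\mathbf c$. If $g/2+\delta<\epsilon$, then $n^*\le\lceil4\Gamma/(\epsilon-g/2-\delta)^2\rceil$.*

*Proof.* Draw $u$ uniformly in each episode. Integrating over $u$ shows that $(1-g)(1-X_u)$ has conditional mean in $[M-g-\delta,\,M+\delta]$. After adding $g/2$, the bias is at most $g/2+\delta$ and the variance is at most $\Gamma$. Average over episodes and apply Chebyshev's inequality. ∎

## B Proof for Theorem 1

The function $I$ is continuous and convex, with $I(0)=0$. Since $\Delta$ is at most the total variation distance, $I(N)\le N$. Consequently,

$$I(\beta N)\le\beta I(N)\quad(0<\beta\le1),\qquad\Lambda\ge\ell.\tag{3}$$

### B.1 Lower Bound

Fix $N\in[\ell,H]$. In (2), take $\nu_0=\delta_0$ and $\nu_1=\mathrm{Bernoulli}(N/H)$. We choose priors matching $k$ moments such that $k+1\ge\sqrt{N\ell}/16$ and $J(G_1)-J(G_0)>2\epsilon$.

- If $N\le16$, take $k=0$ and point masses at $0$ and $1$. The gap is at least $1-e^{-N}\ge1-\epsilon$.
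- If $N>16$, put $v=\min(\ell,N/4)$, so that $v\ge\log10$ and $v\ge\ell/4$. Apply Lemma 1 with $a=v/N$ and $k=\lfloor\sqrt{Nv}/8\rfloor$. Then $J(G_1)\ge1-e^{-v}$, while (1) gives $J(G_0)\le1-e^{-v/2}$. The gap is at least $e^{-v}(\sqrt{10}-1)>2\epsilon$.

Write $R(N)=e\sqrt{N\ell}/I(N)$. Lemmas 2 and 3 give

$$\log(6n^*)\ge\frac{\sqrt{N\ell}}{32}\log\frac{R(N)}{16e^2},\tag{4}$$

which is trivial when the right side is negative.

We can also compare the all-zero cost vector with a law that has a violation with probability $3\epsilon$. Lemma 3 then gives

$$\log(6n^*)\ge\ell.\tag{5}$$

Now let $N$ attain $\Lambda$, and put $\beta=(16e^2)^{-2}$.

If $\beta N\ge\ell$, then (3) gives $R(\beta N)\ge16e^2R(N)$. Applying (4) at $\beta N$ yields $\log(6n^*)\ge\sqrt\beta\,\Lambda/32$.

If $\beta N<\ell$, then $\Lambda\le\beta^{-1/2}\ell\log R(\ell)$, because $R$ is decreasing by (3). Inequality (4) at $\ell$, combined with (5), gives $\ell\log R(\ell)\le37\log(6n^*)$.

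This proves the lower bound in both cases.

### B.2 Upper Bound

**One reading.** Fix $N\in[\ell,H]$ and put $x=N/H$. Let $q_0,q_1$ be densities of $W_0,W_1$, and define

$$\bar q=(1-\tfrac x2)q_0+\tfrac x2q_1,\qquad h=\frac{q_1-q_0}{\bar q},\qquad\mathcal I=\int h^2\bar q=\frac{4I(N)}{Hx^2}.$$

We have $\mathbb E_{W_1}h-\mathbb E_{W_0}h=\mathcal I$. Hence $f=(h-\mathbb E_{W_0}h)/\mathcal I$ satisfies $\mathbb E_{W_c}f=c$.

Let $v_c=\operatorname{Var}_{W_c}f$. The variance of $f$ under $\bar q$ is $1/\mathcal I$, so $(1-\frac x2)v_0+\frac x2v_1\le1/\mathcal I$. Therefore

$$Hv_0\le\frac{N^2}{2I(N)},\qquad v_1\le\frac{N}{2I(N)}.\tag{6}$$

**One episode.** For $\eta\in[0,1]$, let $Z_\eta=\prod_t(1-\eta f(Y_t))$. Given a cost vector with $j$ violations, $Z_\eta$ has mean $(1-\eta)^j$ and second moment

$$(1+\eta^2v_0)^{H-j}\big((1-\eta)^2+\eta^2v_1\big)^j.$$

If $\eta v_1\le1$, the second factor is at most $1$. If $N=H$, both variances are at most $H/(2I(H))$. In either case,

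$$\mathbb E[Z_\eta^2\mid\mathbf c]\le\exp\Big(\frac{\eta^2N^2}{2I(N)}\Big).\tag{7}$$

**Parameters.** Let $N_0$ be the largest point of $[\ell,H]$ with $I(N_0)\le\sqrt{N_0\ell}$. Then $\sqrt{N_0\ell}\le\Lambda$. Apply Lemma 5 with the following choices.

- If $25N_0<H$, take $N=25N_0$ and $\rho=1$. Continuity gives $I(N_0)=\sqrt{N_0\ell}$, so (3) gives $I(N)\ge5\sqrt{N\ell}$. By (6), $\eta_iv_1\le d/(2I(N))<1$.
- Otherwise, take $N=H$ and $\rho^2=\min(1,I(H)/\sqrt{H\ell})$.

In both cases (7) applies, and its exponent is at most $d^2\rho^2/(2I(N))\le41\sqrt{N\ell}$. We also have $\sqrt{N\ell}\le5\Lambda$ and $d\log(1/\rho^2)\le9\Lambda$.

**The estimator.** The statistic $X=\sum_iA_iZ_{\eta_i}$ has conditional mean $F(j)$. Thus $1-X$ estimates $\mathcal J_D$ with bias at most $\epsilon/2$. By Minkowski's inequality,

$$\mathbb EX^2\le(14/\rho)^{2d}e^{41\sqrt{N\ell}}\le e^{K'\Lambda}$$

for a universal $K'$. Averaging $\lceil16\epsilon^{-2}e^{K'\Lambda}\rceil$ episodes suffices, and $\epsilon^{-2}\le e^{2\Lambda}$ by (3). ∎

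## C Proof for Theorem 2

Put $L=\log H/\log\log H$. If $m=\lambda L+O(1)$ for a fixed $\lambda>0$, then

$$e^{O(m)}=H^{o(1)},\qquad m^m=H^{\lambda+o(1)},\qquad m!=H^{\lambda+o(1)}.\tag{8}$$

### C.1 Lower Bound

Fix $g\in(2\epsilon,1)$, $\lambda>1/2$ and $\delta>0$ with $g-5\delta>2\epsilon$. Let $m=\lceil\lambda L\rceil$.

**Matching moments within a step.** Apply Lemma 1 with parameters $(m,g)$ and reflect by $z\mapsto1-z$. This gives cost laws $\nu_0,\nu_1$ with the same first $m$ moments. The law $\nu_0$ is supported on $[0,1-g]$, while $\nu_1$ has mass $\omega_m(g)$ at $1$. Put $N=H\omega_m(g)=H^{1-o(1)}$.

To bound the divergence of the readings, translate both laws by their common mean. They are then centered and supported in $[-1,1]$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Jensen's inequality gives

$$q_b(y)=\varphi(y)\int e^{(yc-c^2/2)/\sigma^2}d\nu_b(c)\ge\varphi(y)\,e^{-1/(2\sigma^2)}.$$

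With $\nu=\nu_1-\nu_0$, we also have

$$\int\frac{(q_1-q_0)^2}{\varphi}=\iint e^{cc'/\sigma^2}d\nu(c)\,d\nu(c')=\sum_{i>m}\frac{\big(\int c^i\,d\nu\big)^2}{\sigma^{2i}\,i!}.$$

Each numerator is at most $4$. By (8), $H\Delta(Q_0,Q_1)\le H^{1-\lambda+o(1)}=o(\sqrt N)$.

**Matching moments across episodes.** Apply Lemma 1 again, with $a=\log(1/\delta)/N$ and $k=\lfloor\delta/\sqrt a\rfloor\asymp\sqrt N$. Form $G_0,G_1$ by (2), using the untranslated laws $\nu_0,\nu_1$.

Under $G_0$, we have $\theta=0$ with probability $\omega_k(a)\ge e^{-4\delta}$. Hence $J(G_0)\le1-g+4\delta$. Under $G_1$, we always have $\theta\ge a$, so $J(G_1)\ge1-e^{-aN}=1-\delta$. The gap exceeds $2\epsilon$.

For large $H$, Lemma 2 gives $\kappa\le e^{-k/2}$. Lemma 3 and (1) then yield

$$\log\log n^*\ge\tfrac12\log N-O(1)\ge\tfrac12\log H-\lambda L\operatorname{artanh}\sqrt g-O(1).$$

Letting $\lambda\downarrow1/2$ and $g\downarrow2\epsilon$ proves the lower bound.

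### C.2 Upper Bound

The estimator multiplies two tests. A coarse, low-variance test rejects episodes with many high costs. A fine test detects a single high cost in the remaining episodes.

Fix $0<g'<g<2\epsilon$, $0<\lambda<1/2$ and $\delta>0$ with $g/2+3\delta<\epsilon$. Set

$$m=2\lfloor\lambda L/2\rfloor,\qquad N=H\omega_m(g')=H^{1-o(1)}.$$

Fix a threshold $u\in[0,1-g]$. All estimates below are uniform in $u$ and $\mathbf c$.

**Unbiased polynomials.** Let $\zeta,\zeta'$ be independent standard normals. For a real polynomial $p$, define the real polynomial $p^\sharp(y)=\mathbb E\,p(y+\mathrm i\sigma\zeta)$. Rotation invariance of $\zeta'+\mathrm i\zeta$ gives $\mathbb E_{W_c}p^\sharp=p(c)$.

Suppose that $\deg p\le k$ with $k\ge1$, and that $|p|\le1$ on $[0,1]$. Jensen's inequality, Lemma 4 and $\mathbb E|\zeta'+\mathrm i\zeta|^{2k}=2^kk!$ give

$$\mathbb E_{W_c}(p^\sharp)^2\le49^k\,\mathbb E\big(1+\sigma|\zeta'+\mathrm i\zeta|\big)^{2k}\le(K_\sigma k)^k\tag{9}$$

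for $c\in[0,1]$, where $K_\sigma$ depends only on $\sigma$.

**Two counters.** Let $b=(2+4/(1-g'))^{-m}=H^{-o(1)}$ and

$$\phi(c)=b\,\omega_m(g')\,T_{m/2}\Big(1+\frac{2(c-u)}{1-g'}\Big)^2.$$

Since $T_k(z)\le(2z)^k$ for $z\ge1$, we have $0\le\phi\le1$ on $[0,1]$. On $[0,u]$, the Chebyshev argument lies in $[-1,1]$, so $\phi\le bN/H$. By (1), $\phi\ge b$ on $[u+g',1]$.

Next, let

$$\psi(c)=\Pr\Big(\mathrm{Bin}(m',c)\ge m'\big(u+\tfrac{g+g'}2\big)\Big).$$

By Hoeffding's inequality, some $m'=O(\log H)$ gives $\psi\le\delta/H$ on $[0,u+g']$ and $\psi\ge1-\delta$ on $[u+g,1]$.

For the analysis, let $U$ and $V$ be sums of independent Bernoulli variables with means $\phi(c_t)$ and $\psi(c_t)$, respectively.

**Two tests.** Put $d_1=\lceil\sqrt N\log^2H\rceil$ and

$$F_1(j)=\Pr\big(\mathrm{Bin}(d_1,e^{-j/(8bN)})\ge d_1/2\big)\in[0,1].$$

Hoeffding's inequality gives $F_1(j)\ge1-e^{-d_1/8}$ for $j\le2bN$, and $F_1(j)\le e^{-d_1/8}$ for $j\ge16bN$. By Lemma 4,

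$$F_1(j)=\sum_iA_i(1-\eta_i)^j,\qquad\sum_i|A_i|\le7^{d_1},\qquad0\le\eta_i\le\min\Big(1,\frac{d_1}{8bN}\Big).$$

Obtain $F_2(j)=\sum_lA'_l(1-\eta'_l)^j$ from Lemma 5 with parameters $66N$, $\log(1/\delta)$ and $\rho=e^{-\log^2H}$. Its degree is $d_2=O(\sqrt N)$, and $\eta'_l\le\rho$ for large $H$. Define

$$p_{il}=(1-\eta_i\phi)(1-\eta'_l\psi),\qquad X_u=\sum_{i,l}A_iA'_l\prod_{t=1}^Hp_{il}^\sharp(Y_t).$$

The Bernoulli generating function gives

$$\mathbb E[X_u\mid\mathbf c]=\mathbb EF_1(U)\cdot\mathbb EF_2(V).\tag{10}$$

**Bias.** First suppose that at least $32N$ costs are at least $u+g'$. Then $\mathbb EU\ge32bN$, and the Chernoff bound gives $\Pr(U<16bN)\le e^{-4bN}$. Hence (10) has absolute value at most

$$\big(e^{-d_1/8}+e^{-4bN}\big)(7H)^{d_2}=o(1).$$

Otherwise $\mathbb EV\le33N$, so $\Pr(V>66N)\le e^{-11N}$. Therefore

$$\big|\mathbb EF_2(V)-\Pr(V=0)\big|\le\delta+(7H)^{d_2}e^{-11N}=\delta+o(1).$$

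In this case (10) lies within $\delta+o(1)$ of $[0,1]$. If some cost is at least $u+g$, then $\Pr(V=0)\le\delta$. If all costs are at most $u$, then $\Pr(V=0)\ge1-\delta$. In that event we also have $\mathbb EU\le bN$, so $\mathbb EF_1(U)=1-o(1)$ by the Chernoff bound.

Thus, for large $H$, the mean condition of Lemma 6 holds with $3\delta$ in place of $\delta$.

**Second moment.** Each $p_{il}^\sharp(Y_t)$ has conditional mean in $[0,1]$. Write $p_{il}=1-\eta_i\phi-\eta'_l\psi(1-\eta_i\phi)$. By (8) and (9),

$$H\operatorname{Var}_{W_c}p_{il}^\sharp\le2H\Big(\frac{d_1}{8bN}\Big)^2(K_\sigma m)^m+2H\rho^2\big(K_\sigma(m+m')\big)^{m+m'}\le H^{\lambda+o(1)}.$$

The second term tends to zero because its last factor is $e^{O(\log H\log\log H)}$.

Each product in $X_u$ therefore has second moment at most $\exp(H^{\lambda+o(1)})$, which is below $e^{\sqrt N}$ for large $H$. The absolute values of the coefficients sum to at most $7^{d_1}(14/\rho)^{d_2}$. Hence

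$$\mathbb E[X_u^2\mid\mathbf c]\le\exp\big(O(\sqrt N\log^2H)\big).$$

Lemma 6 and (1) now give

$$\log\log n^*\le\tfrac12\log H-\lambda L\operatorname{artanh}\sqrt{g'}+O(\log\log H).$$

Letting $\lambda\uparrow1/2$ and $g'\uparrow2\epsilon$ completes the proof. ∎

## D Proof for Proposition 2

**Part 1.** Given $j$ violations, $1-Z_H$ has mean $1-(1-H^{-1/2})^j$. This is zero for $j=0$ and lies in $[H^{-1/2},1]$ otherwise. Also,

$$\mathbb EZ_H^2\le\big(1+\|f\|_\infty^2/H\big)^H\le e^{\|f\|_\infty^2}.$$

The two hypotheses separate $\mathcal J_Z$ by $1/(4\sqrt H)$, so Chebyshev's inequality gives the test.

**Part 2.** In Appendix B.2, Cauchy–Schwarz and $\bar q\ge q_0/2$ give $\|q_1-q_0\|_1^2\le\mathcal I\le2\chi^2(W_1\|W_0)$. Thus

$$\|q_1-q_0\|_1^2\,\frac{N^2}{4H}\le I(N)\le\chi^2(W_1\|W_0)\,\frac{N^2}{2H}.\tag{11}$$

Set $k=\lceil2\log(4n)\rceil$ and $N=\beta\sqrt{Hk}$, where $0<\beta\le1$ is a constant with $\beta^2\chi^2/2\le e^{-2}$. We show that $w\le4k^2/N$. This is trivial if $N<4$ or $k>H$, so assume $4\le N\le H$.

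Use the laws $\nu_0,\nu_1$ of Appendix B.1 and the priors of Lemma 1 with $a=1/N$. Then $J(G_1)\ge1-1/e>1/2$, and (1) gives $J(G_0)\le4k^2/N$. Since $I(N)\le k/e^2$, Lemma 2 gives $\kappa\le e^{-k/2}\le1/(4n)$. Lemma 3(iii) therefore excludes $w>4k^2/N$. ∎

## E Proofs for Section 6

### E.1 Proof for Corollary 1

Suppose that $I(N)\asymp\nu^2N^2/H$. By (11), this holds for a fixed regular sensor with $\nu=1$, and for the stated bit flips with universal constants.

Put $N_1=(H/\nu^2)^{2/3}\ell^{1/3}$. At $N=zN_1$, the expression defining $\Lambda$ equals

$$\sqrt{N_1\ell}\,\sqrt z\,\log\big(\Theta(1)\,z^{-3/2}\big).$$

If $\nu^4\ge\ell/H$, then $N_1\le H$. The expression is $O(\sqrt{N_1\ell})$, and a small constant $z$ attains this order. If that choice has $N<\ell$, then $\Lambda\ge\ell$ already gives the same order.

If $\nu^4<\ell/H$, put $R_0=\sqrt{\ell/H}/\nu^2>1$. At $N=zH$, the expression equals

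$$\sqrt{H\ell}\,\sqrt z\,\log\big(\Theta(1)\,R_0z^{-3/2}\big)=O\big(\sqrt{H\ell}\log(eR_0)\big).$$

For large $R_0$, the choice $z=1$ attains this order. For bounded $R_0$, use a small constant $z$ or $\Lambda\ge\ell$ as before. ∎

### E.2 Proof for Corollary 2

Let $\mathcal L=dW_1/dW_0$ and $x=N/H=H^{-\beta}$, with $0<\beta<1$. Then

$$I(N)=\frac{Hx^2}{4}\,\mathbb E_{W_0}\frac{(\mathcal L-1)^2}{1+x(\mathcal L-1)/2}.$$

The integrand is at most $2$ on $\{\mathcal L\le2\}$, and is of order $\mathcal L\min(\mathcal L,1/x)$ elsewhere. Since $W_1(\mathcal L>2)\to1$, it follows that

$$I(N)\asymp N\,\mathbb E_{W_1}\min(x\mathcal L,1).$$

Under $W_1$, the variable $\log\mathcal L/\log H$ has law $\mathcal N(r,2r/\log H)$. Gaussian integration gives $I(N)=H^{1-\beta-E(\beta)+o(1)}$, where

$$E(\beta)=\min_y\Big[(\beta-y)^++\frac{(y-r)^2}{4r}\Big]=\begin{cases}0,&\beta\le r,\\(\beta-r)^2/(4r),&r\le\beta\le3r,\\\beta-2r,&\beta\ge3r.\end{cases}$$

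The exponents of $I(N)$ and $\sqrt N$ cross at the unique solution $\beta^*$ of $E(\beta)=(1-\beta)/2$. This solution is $(1+4r)/3$ for $r\le1/5$, and $\sqrt{2r-r^2}$ for $1/5\le r<1$.

The logarithm in the definition of $\Lambda$ decreases in $N$. For large $H$, it is negative at any fixed $\beta<\beta^*$ and exceeds $1$ at any fixed $\beta>\beta^*$. By (11), it is at most $O(\log H)$ throughout. Hence $\Lambda=H^{(1-\beta^*)/2+o(1)}$, and Theorem 1 applies.

For $r>1$, threshold the readings at a fixed $\tau\in(r^{-1/2},1)$. A safe episode raises an alarm with probability at most $H^{1-r\tau^2}=o(1)$. A given violation is missed with probability $o(1)$. The alarm frequency therefore has bias $o(1)$, and $O(\epsilon^{-2})$ episodes suffice. ∎

### E.3 Proof for Proposition 3

Restricting to costs in $\{0,1\}$ gives the lower bound, by Theorem 1 and Corollary 1.

For the upper bound, let the noise have density $e^{-|y|/\sigma}/(2\sigma)$, and put $g=\epsilon/2$. Translate a fixed smooth step function to obtain $\psi:\mathbb R\to[0,1]$ that equals $0$ below $u$ and $1$ above $u+g$. Two integrations by parts show that the bounded function $f=\psi-\sigma^2\psi''$ satisfies $\mathbb E_{W_c}f=\psi(c)$.

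Apply Lemma 5 with $N=H^{2/3}$, $\ell=\log(1/\epsilon)$ and $\rho=1$, and set

$$X_u=\sum_iA_i\prod_t\big(1-\eta_if(Y_t)\big).$$

Its conditional mean is $\mathbb EF(V)$, where $V$ is a sum of independent Bernoulli variables with means $\psi(c_t)$. This is within $\epsilon/2$ of $\prod_t(1-\psi(c_t))$, so the mean condition of Lemma 6 holds with $\delta=\epsilon/2$. The second moment is at most

$$14^{2d}\exp\big(H\|f\|_\infty^2d^2/N^2\big)=\exp\big(O(H^{1/3})\big).$$

Lemma 6 completes the proof. ∎
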